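# A SHORT PROOF OF THE ZHANG–WONG RISK BOUNDS FOR WAVELET THRESHOLDING IN ADDITIVE REGRESSION

Claude

*Autonomous unpublished manuscript*

A component of a $d$-dimensional additive regression model can be estimated by marginally integrating a local polynomial fit and thresholding the wavelet transform of the result. Zhang and Wong (2003) showed that, with suitable tuning, this estimator has mean squared error $O(n^{-2s_v/(2s_v+1)})$, where $s_v$ is the smoothness of the component being estimated. The design density is assumed bounded above and away from zero, the errors have bounded variance and satisfy Bernstein's moment condition, and the components lie in Besov balls $B^{s_t}_{p_t,q_t}$ with $s_t>\max\{d/2,d/p_t\}$. We give a short, self-contained proof for the same estimator and every fixed $d$. It rests on one inequality: outside a negligible set of designs, the first step is a uniformly bounded linear map from the empirical norm of the sample to that of the grid. The argument also gives their adaptive bound. It needs no continuity of the design density, and local polynomials of degree $\lfloor d/2\rfloor$ suffice.

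*AMS 2000 subject classifications.* Primary 62G08; secondary 62G20.

*Key words and phrases.* Additive regression, marginal integration, local polynomial, wavelet threshold, Besov ball, operator norm.

## 1. Introduction

Nonparametric regression loses accuracy quickly as the number of covariates grows. The additive model

$$E(Y\mid \mathbf X=x)=g_0+g_1(x_1)+\cdots+g_d(x_d)\tag{1.1}$$

limits this loss while leaving the effect of each covariate unspecified [Hastie and Tibshirani (1990)]. Stone (1985) obtained the univariate rate of convergence for components of a common Hölder smoothness. Linton and Nielsen (1995) estimated a single component by marginal integration, which averages a multivariate fit over the other coordinates.

Zhang and Wong (2003) treated components in different Besov balls, with an unknown design density. They followed marginal integration by wavelet thresholding and obtained the univariate rate, with no logarithmic loss, when $s_t>\max\{d/2,d/p_t\}$ for all $t$. Their proof is written for $d=2$. It expands each empirical wavelet coefficient, divides its stochastic part into four families of independent blocks, and bounds all moments of the blocks in order to apply Bernstein's inequality. It also draws on approximation results of Triebel (1992), and on approximation and eigenvalue arguments of Zhang, Wong and Zheng (2002).

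We know of no other proof of this result. The closest later work is that of Chesneau, Fadili and Maillot (2011). They analyze a simpler estimator under weaker smoothness assumptions, but need a known design density and a bounded response, and lose a logarithmic factor. For other estimators, Horowitz, Klemelä and Mammen (2006) and Gregory, Mammen and Wahl (2021) compare estimation of a component with the problem in which the remaining components are known. Jirak, Meister and Rohde (2026) establish equivalence to a white noise model for Hölder components, Gaussian errors and a known design density.

In this paper, we prove all three theorems of Zhang and Wong (2003) under the conditions listed in Section 4, which are slightly weaker than theirs. The proof is shortened in three ways.

1. The dependence created by the first step is handled by one application of the Cauchy–Schwarz inequality, which bounds the operator norm of that step [see (5.3)]. No blocks or block moments are needed.
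2. The bias is bounded once, in Euclidean norm, before the wavelet transform is applied. One elementary approximation lemma covers this bias, the sampling error and the interpolation error.
3. The design enters only through the numbers of observations in the cells of a fixed grid. Given these counts, the local least squares problems are controlled deterministically, at all points at once.

Intuitively, the correlations among the preliminary estimates need not be examined because an orthogonal transform preserves the operator norm. The noise in every wavelet coefficient is therefore a linear combination of the original independent errors, with a weight vector of length $O(n^{-1/2})$. Thresholding requires nothing more.

The individual tools are known, and our contribution is their arrangement. Inequality (5.3) is a form of Schur's test and resembles a condition on weights in Stone (1977). Kovac and Silverman (2000) also study wavelet coefficients through the linear map that carries the data to a grid. Local oscillations are used for the bias as in Zhang and Wong (2003), following Triebel (1992). The treatment of the design is the norming set argument of Jetter, Stöckler and Ward (1999) and Wendland (2001). The thresholding calculations follow Delyon and Juditsky (1996) and Donoho and Johnstone (1994, 1998). We prove the versions that we need. Beyond elementary inequalities, we quote only the basic properties of the wavelet basis and the binomial Chernoff bound.

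Section 2 collects the facts about wavelets and Besov balls. Section 3 describes the estimator, and Section 4 states the theorems. They are proved in Section 5, and the four lemmas are proved in the Appendix.

## 2. Wavelets and Besov balls on [0, 1]

Throughout, $n$ is large and $\|\cdot\|$ is the Euclidean norm. The letters $C$ and $c$ denote positive constants that may change from line to line. They depend only on fixed parameters, and never on $n$, on the realized design or on the choice of functions within given Besov balls.

Let $\phi_{j,k}$ and $\psi_{j,k}$, for $j\ge j_0$ and $0\le k<2^j$, be the scaling functions and wavelets of Cohen, Daubechies and Vial (1993), with $r$ continuous derivatives. For $N=2^J$ and a cutoff $J_0<J$, let $\mathcal W$ be the orthogonal $N\times N$ matrix of the associated discrete wavelet transform, in either its periodic or its boundary-corrected version. It has $2^j$ rows $\mathcal W_{j,k}$ at each level $J_0\le j<J$, and $2^{J_0}$ coarse rows, which we assign to level $J_0-1$. There is a constant $L\ge 2^{j_0}$ with the following properties.

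**(W1)** The functions $\phi_{j,k}$ and $\psi_{j,k}$ vanish outside $I_{j,k}=\{x:|x-2^{-j}(k+\frac12)|\le L2^{-j}\}$. Their $i$th derivatives are bounded by $L2^{j(i+1/2)}$ for $0\le i\le r$.

**(W2)** We have $\int_0^1\phi_{J,m}=N^{-1/2}$ for all but at most $L$ values of $m$.

**(W3)** For $J_0\le j<J$, each row $\mathcal W_{j,k}$ has at most $L2^{J-j}$ nonzero entries, and $\sum_m\mathcal W_{j,k}(m)\phi_{J,m}=\psi_{j,k}$ for all but at most $L$ values of $k$.

These properties come directly from the construction. The interior functions are dilates and translates of a compactly supported pair $\phi,\psi$ with $\int\phi=1$, and the others are dilates of finitely many edge functions. A row of $\mathcal W$ results from $J-j$ finite filtering steps, so only a bounded number of rows at each level are affected by the endpoints.

For a function $F$ on $[0,1]$, write $\alpha_j=(\int F\phi_{j,k})_k$ and $\beta_j=(\int F\psi_{j,k})_k$. Put $\xi_m=(m+\frac12)/N$. The boldface version of a function denotes its normalized vector of grid values:

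$$\mathbf F=N^{-1/2}\big(F(\xi_0),\dots,F(\xi_{N-1})\big)^T.$$

**DEFINITION 1.** For $1\le p,q\le\infty$, the Besov ball $B^s_{p,q}(H)$ consists of the functions $F$ with

$$\|\alpha_{j_0}\|_p+\Big\|\big(2^{j(s+1/2-1/p)}\|\beta_j\|_p\big)_{j\ge j_0}\Big\|_q\le H.$$

In the rest of this section, $F\in B^s_{p,q}(H)$ and $\max\{d/2,d/p\}<s\le r$. With $\bar p=\min\{p,2\}$, Hölder's inequality gives

$$\|\beta_j\|_{\bar p}\le H2^{-j(s+1/2-1/\bar p)}.\tag{2.1}$$

Since $s+1/2-1/\bar p>(d-1)/\bar p+1/2\ge d/2$, there is an $\epsilon\in(0,\frac12)$ such that

$$\|\beta_j\|\le H2^{-j(d/2+\epsilon)}.\tag{2.2}$$

By (W1) and (2.2), the wavelet series of $F$ converges uniformly. We identify $F$ with its continuous sum, and note that $\sup|F|\le C$.

**DEFINITION 2.** Let $0<h\le1$. A finitely supported probability measure $\mu$ on $[0,1]^k$ is *$h$-spread* if $\mu(Q)\le C\operatorname{vol}(Q)$ for every axis-parallel box $Q\subset\mathbb R^k$ whose sides are all at least $h$.

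Marginals and products of $h$-spread measures are $h$-spread. The uniform measure on $\{\xi_m\}$ is $h$-spread, with constant 2, whenever $h\ge1/N$.

Define the local oscillation

$$\theta_F^{(M)}(x,h)=\inf_{\deg P\le M}\ \sup_{y\in[0,1],\,|y-x|\le h}|F(y)-P(y)|,$$

where $P$ runs over polynomials.

**LEMMA 2.1.** *Let $a\in\{1,d\}$ and $M=\lfloor a/2\rfloor$. If $\mu$ is $h$-spread on $[0,1]$, then*

$$\int\theta_F^{(M)}(x,h)^2\,d\mu(x)\le Ch^a.$$

The case $a=d$ will bound the bias. The case $a=1$ controls sampling on the grid. Indeed, with

$$\omega_m=\sup\{|F(y)-F(\xi_m)|:y\in[0,1],\ |y-\xi_m|\le L/N\},$$

we have

$$\sum_m\omega_m^2\le C\qquad\text{and}\qquad\|\alpha_J-\mathbf F\|^2\le C/N.\tag{2.3}$$

The first bound follows from $\omega_m\le2\theta_F^{(0)}(\xi_m,L/N)$ and the lemma. For the second, (W1) and (W2) bound the $m$th entry of $\alpha_J-\mathbf F$ by $CN^{-1/2}\omega_m$, apart from at most $L$ entries, each of which is bounded by $CN^{-1/2}$.

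The next lemma is the usual bound on the ideal risk of thresholding.

**LEMMA 2.2.** *Let $b=\mathcal W\alpha_J$ and $\tau>0$, and let $j_1\ge J_0$ be an integer with $2^{j_1}\asymp\tau^{-2/(2s+1)}$. If $0\le\tau_j\le C\tau\max\{1,j-j_1\}$ for all $j$, then*

$$\sum_{j,k}\min\{b_{j,k}^2,\tau_j^2\}\le C\tau^{4s/(2s+1)}.$$

## 3. Estimation procedure

We observe

$$Y_i=g(\mathbf X_i)+\sigma(\mathbf X_i)e_i,\qquad g(x)=g_0+\sum_{t=1}^dg_t(x_t),\qquad i=1,\dots,n.\tag{3.1}$$

The vectors $\mathbf X_i=(X_{i,1},\dots,X_{i,d})$ are independent, with a common unknown density $f$ on $[0,1]^d$. The $e_i$ are mutually independent and independent of the design, with mean 0 and variance 1. The intercept $g_0$ is a fixed constant, and $Eg_t(X_{1,t})=0$ for $1\le t\le d$.

Fix $v\in\{1,\dots,d\}$, take $N=2^J\asymp n/\ln^2n$, and put $h=N^{-1/d}$. Let $\mathcal P$ be the space of sums $\sum_tP_t(y_t)$ of univariate polynomials of degree at most $D$. For $x\in[0,1]^d$, let $Z_x(y)$ be the vector with first entry 1 and remaining entries $((y_t-x_t)/h)^l$, for $1\le t\le d$ and $1\le l\le D$. Its entries form a basis of $\mathcal P$, and $Z_x(x)=u=(1,0,\dots,0)^T$. Define

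$$A_x=\{i:\|\mathbf X_i-x\|_\infty\le h/2\},\qquad V_x=\sum_{i\in A_x}Z_x(\mathbf X_i)Z_x(\mathbf X_i)^T.$$

For a constant $K_A$, let $\Lambda_x$ be the event that $V_x$ is positive definite and $u^TV_x^{-1}u\le K_A/|A_x|$. The estimator of Zhang and Wong (2003) has two steps.

*Step 1.* Set $w_i(x)=u^TV_x^{-1}Z_x(\mathbf X_i)$ if $\Lambda_x$ holds and $i\in A_x$, and $w_i(x)=0$ otherwise. Let $x_{m,l}$ be the point $\mathbf X_l$ with its $v$th coordinate replaced by $\xi_m$. With $\overline Y=n^{-1}\sum_iY_i$, the preliminary estimator is

$$\breve g_v(\xi_m)=\frac1n\sum_{l=1}^n\sum_{i=1}^nw_i(x_{m,l})Y_i-\overline Y.\tag{3.2}$$

*Step 2.* Let $\delta(y,\lambda)$ be either $yI_{\{|y|\ge\lambda\}}$ or $\operatorname{sgn}(y)(|y|-\lambda)_+$. Given thresholds $\lambda_j\ge0$, put $\tau_j=\lambda_j/\sqrt N$ and

$$\hat\beta_{j,k}=\delta\big((\mathcal W\breve{\mathbf g}_v)_{j,k},\tau_j\big),\qquad\hat{\mathbf g}_v=\mathcal W^T\hat\beta.\tag{3.3}$$

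This is the same as thresholding the transform of the unnormalized values (3.2) at $\lambda_j$. Equation (3.3) defines $\hat g_v$ on the grid. It is extended linearly between grid points, and as a constant on $[0,\xi_0]$ and on $[\xi_{N-1},1]$.

## 4. Theoretical results

We work under the following conditions.

**CONDITION 1.** There are constants $k_*,k^*$ with $0<k_*\le f\le k^*<\infty$ on $[0,1]^d$.

**CONDITION 2.** There is a constant $\sigma_0>0$ with $|\sigma|\le\sigma_0$ on $[0,1]^d$.

**CONDITION 3.** There is a constant $H_0$ with $E|e_i|^l\le\frac12l!H_0^{l-2}$ for all $i$ and all integers $l\ge3$.

**CONDITION 4.** The regularity and the degree satisfy $r\ge\max_ts_t$ and $D\ge\lfloor d/2\rfloor$.

Fix $H_t<\infty$, $1\le p_t,q_t\le\infty$ and

$$s_t>\max\{d/2,d/p_t\},\qquad t=1,\dots,d.\tag{4.1}$$

Let $\mathcal G$ be the set of centered components $(g_1,\dots,g_d)$ with $g_t\in B^{s_t}_{p_t,q_t}(H_t)$ for all $t$. The results hold for both hard and soft thresholding.

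**THEOREM 1.** *Assume Conditions 1–4 and (4.1). Let $2^{J_0}\asymp n^{1/(2s_v+1)}$ and $\lambda_j=K(j-J_0)_+\sqrt{N/n}$. There are constants $K'$ and $K_A^*$ such that, for all fixed $K\ge K'$ and $K_A\ge K_A^*$,*

$$\sup_{\mathcal G}E\,\frac1N\sum_{m=0}^{N-1}\big(\hat g_v(\xi_m)-g_v(\xi_m)\big)^2=O\big(n^{-2s_v/(2s_v+1)}\big).$$

**THEOREM 2.** *With the assumptions and the tuning of Theorem 1,*

$$\sup_{\mathcal G}E\int_0^1\big(\hat g_v(x)-g_v(x)\big)^2dx=O\big(n^{-2s_v/(2s_v+1)}\big).$$

In the third theorem, the cutoff and the thresholds do not depend on $s_v$.

**THEOREM 3.** *Assume Conditions 1–4 and (4.1), and fix $K_A\ge K_A^*$. Let $J_0$ be fixed and $\lambda_j=\sqrt{t_nN/n}$, where $t_n/\ln^2n\to\infty$. Then the maximal risks in Theorems 1 and 2 are both*

$$O\big((t_n/n)^{2s_v/(2s_v+1)}\big).$$

**REMARK 1.** Zhang and Wong (2003) also assume that $f$ is continuous, and require $D\ge\max_ts_t$, which implies $D\ge\lfloor d/2\rfloor$ by (4.1). In their Theorem 3 the exponent of $t_n/n$ is printed with a minus sign. Their proof and their Remark 3 show that the exponent above is the intended one.

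## 5. Proofs of theorems

We use one lemma about the design and one about thresholding a single coefficient.

**LEMMA 5.1.** *Under Condition 1, there is an event $\Omega$, determined by the design, with $\Pr(\Omega^c)=O(1/n)$, on which the following hold.*

(a) *The empirical measure of $\mathbf X_1,\dots,\mathbf X_n$ is $h$-spread.*

(b) *For every $x\in[0,1]^d$, the matrix $V_x$ is positive definite and $u^TV_x^{-1}u\le CN/n$.*

*The constants in* (a) *and* (b) *depend only on $d$, $D$, $k_*$ and $k^*$.*

Part (a) gives $|A_x|\le Cnh^d=Cn/N$. With (b), this shows that $|A_x|\,u^TV_x^{-1}u$ is bounded on $\Omega$ by a constant, which we take as $K_A^*$. If $K_A\ge K_A^*$, then every $\Lambda_x$ holds on $\Omega$.

**LEMMA 5.2.** *Assume Condition 3. Let $z=\sum_ia_ie_i$, where the $a_i$ are nonrandom and $\sum_ia_i^2\le\kappa^2$ for some $\kappa>0$. For all $b\in\mathbb R$ and $\tau\ge0$,*

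$$E\big(\delta(b+z,\tau)-b\big)^2\le9\min\{b^2,\tau^2\}+C\kappa^2\exp(-c_0\tau/\kappa),$$

*where $C$ and $c_0>0$ depend only on $H_0$.*

All three theorems follow from one risk bound.

**PROPOSITION 1.** *Assume Conditions 1–4 and (4.1), and fix $K_A\ge K_A^*$. Let $b=\mathcal W\alpha_J$, where $\alpha_J$ is the vector of scaling coefficients of $g_v$. For any nonrandom cutoff and thresholds, uniformly over $\mathcal G$,*

$$E\|\hat{\mathbf g}_v-\mathbf g_v\|^2\le C\Big[\sum_{j,k}\min\{b_{j,k}^2,\tau_j^2\}+\frac1n\sum_{j=J_0-1}^{J-1}2^j\exp(-\gamma\sqrt n\,\tau_j)+\frac1N\Big].\tag{5.1}$$

*Here $\gamma>0$ depends only on $d$, $D$, $k_*$, $k^*$, $\sigma_0$ and $H_0$.*

**PROOF.** Write $E_X$ for expectation given the design. On $\Lambda_x$, the definition of $V_x$ gives

$$\sum_iw_i(x)^2=u^TV_x^{-1}u,\qquad\sum_iw_i(x)P(\mathbf X_i)=P(x)\quad(P\in\mathcal P).\tag{5.2}$$

By the Cauchy–Schwarz inequality, $\sum_i|w_i(x)|\le\sqrt{K_A}$ for every design and every $x$. Since $E_XY_i^2\le C$, it follows that $E_X\|\breve{\mathbf g}_v\|^2\le C$. Thresholding does not increase the norm, so the conditional risk is always bounded. Thus $\Omega^c$ contributes $O(1/n)$ to (5.1), and from now on we fix a design in $\Omega$.

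Let $\nu$ put mass $1/(Nn)$ on each point $x_{m,l}$. It is the product of the uniform measure on the grid and a marginal of the empirical measure, so it is $h$-spread. Write $\breve{\mathbf g}_v=SY$, where $Y=(Y_i)_i$ and $S:\mathbb R^n\to\mathbb R^N$ is the linear map

$$(Sy)_m=N^{-1/2}\Big(\frac1n\sum_{l}\sum_iw_i(x_{m,l})y_i-\bar y\Big).$$

*The operator norm.* By Jensen's inequality, the Cauchy–Schwarz inequality, (5.2) and Lemma 5.1(b),

$$\begin{aligned}\|Sy\|^2&\le2\int\Big(\sum_iw_i(x)y_i\Big)^2d\nu(x)+2\bar y^2\\&\le\frac{CN}n\sum_iy_i^2\,\nu\{x:i\in A_x\}+\frac2n\|y\|^2\ \le\ \frac{C_1^2}n\|y\|^2.\end{aligned}\tag{5.3}$$

The last step holds because $\{x:i\in A_x\}$ lies in a cube of side $h$, whose $\nu$-measure is at most $Ch^d=C/N$. The constant $C_1$ depends only on $d$, $D$, $k_*$ and $k^*$.

*The bias.* Put $G=(g(\mathbf X_i))_i$ and $\rho(x)=\sum_iw_i(x)g(\mathbf X_i)-g(x)$. By (5.2), subtracting an element of $\mathcal P$ from $g$ leaves $\rho(x)$ unchanged. Hence, with $M=\lfloor d/2\rfloor\le D$,

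$$|\rho(x)|\le\big(1+\sqrt{K_A}\big)\sum_{t=1}^d\theta^{(M)}_{g_t}(x_t,h).$$

Lemma 2.1, applied to the marginals of $\nu$, gives $\int\rho^2d\nu\le Ch^d=C/N$. By additivity, $g(x_{m,l})-g(\mathbf X_l)=g_v(\xi_m)-g_v(X_{l,v})$, and so

$$\sqrt N\,(SG-\mathbf g_v)_m=\frac1n\sum_l\rho(x_{m,l})-\bar g_v,\qquad\text{where }\ \bar g_v=\frac1n\sum_lg_v(X_{l,v}).$$

Jensen's inequality now yields

$$\|SG-\mathbf g_v\|^2\le C/N+2\bar g_v^2.\tag{5.4}$$

*Thresholding.* We have $\mathcal W\breve{\mathbf g}_v=\tilde b+z$, where $\tilde b=\mathcal WSG$ and

$$z=\mathcal WS\operatorname{diag}\big(\sigma(\mathbf X_i)\big)(e_1,\dots,e_n)^T.$$

By (5.3), the matrix multiplying the errors has operator norm at most $\kappa=\sigma_0C_1/\sqrt n$. Each of its rows therefore has length at most $\kappa$. Apply Lemma 5.2 to each coefficient, and put $\gamma=c_0/(\sigma_0C_1)$. Then

$$E_X\|\hat{\mathbf g}_v-SG\|^2=E_X\|\hat\beta-\tilde b\|^2\le9\sum_{j,k}\min\{\tilde b_{j,k}^2,\tau_j^2\}+\frac Cn\sum_j2^j\exp(-\gamma\sqrt n\,\tau_j).\tag{5.5}$$

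The map $y\mapsto\min\{|y|,\tau_j\}$ is 1-Lipschitz, and $\|\tilde b-b\|=\|SG-\alpha_J\|$. Thus (2.3) and (5.4) give

$$\sum_{j,k}\min\{\tilde b_{j,k}^2,\tau_j^2\}\le2\sum_{j,k}\min\{b_{j,k}^2,\tau_j^2\}+C/N+C\bar g_v^2.\tag{5.6}$$

Combine (5.4)–(5.6) and integrate over $\Omega$. Since $g_v$ is bounded and centered, $E\bar g_v^2\le C/n$. This proves (5.1). □

**PROOF OF THEOREM 1.** Here $\tau_j=K(j-J_0)_+/\sqrt n$. Lemma 2.2, with $\tau=n^{-1/2}$ and $j_1=J_0$, bounds the first term in (5.1) by $Cn^{-2s_v/(2s_v+1)}$. For $K\ge K'=1/\gamma$, the second term is at most

$$\frac1n\sum_{j\ge J_0-1}2^j\exp\big(-(j-J_0)_+\big)\le\frac{C2^{J_0}}n\le Cn^{-2s_v/(2s_v+1)}.$$

The last term, $1/N\asymp\ln^2n/n$, is of smaller order. □

**PROOF OF THEOREM 2.** The interpolant has the form $\hat g_v(x)=\sum_m\chi_m(x)\hat g_v(\xi_m)$. The weights $\chi_m$ are nonnegative, sum to one, have integral $1/N$, and vanish for $|x-\xi_m|>1/N$. Jensen's inequality and (2.3), with $F=g_v$, give

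$$\int_0^1(\hat g_v-g_v)^2\le\frac1N\sum_m\big(|\hat g_v(\xi_m)-g_v(\xi_m)|+\omega_m\big)^2\le2\|\hat{\mathbf g}_v-\mathbf g_v\|^2+\frac CN.\tag{5.7}$$

The result follows from Theorem 1. □

**PROOF OF THEOREM 3.** Now $\tau_j=\tau=\sqrt{t_n/n}$ for all $j$. The first term in (5.1) is at most $C\tau^{4s_v/(2s_v+1)}$. For $\tau\le1$ this follows from Lemma 2.2, since $J_0$ is fixed and a suitable $j_1\ge J_0$ exists. For $\tau>1$ it follows from $\|b\|^2\le\int g_v^2\le C$.

The second term is at most $(N/n)\exp(-\gamma\sqrt{t_n})=O(1/N)$, because $\sqrt{t_n}/\ln n\to\infty$. Finally,

$$1/N\le C\min\{1,\tau^2\}\le C\tau^{4s_v/(2s_v+1)}.$$

This bounds the risk on the grid, and (5.7) bounds the integrated risk. □

## APPENDIX

### Proofs of lemmas

**PROOF OF LEMMA 2.1.** Put $\kappa=a/2+\epsilon$, with $\epsilon$ as in (2.2). Then $\|\beta_j\|\le H2^{-j\kappa}$ and

$$\tfrac12<\kappa<M+1\le r,$$

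where the last inequality holds because $r$ is an integer exceeding $d/2$.

Let $F_j=\sum_k\beta_{j,k}\psi_{j,k}$. The scaling part of $F$ is treated as one more term of level $j_0$, and obeys the same estimates up to a constant. Let $B_j(x)^2$ be the sum of $\beta_{j,k}^2$ over those $k$ for which $I_{j,k}$ meets $[x-h,x+h]$. A point lies in at most $2L+1$ of the intervals $I_{j,k}$ of a given level. Hence (W1) gives

$$|F_j^{(i)}|\le C2^{j(i+1/2)}B_j(x)\quad\text{on }[x-h,x+h]\cap[0,1],\qquad0\le i\le r.$$

Approximating $F_j$ either by zero or by its Taylor polynomial of degree $M$ at $x$, we obtain

$$\theta^{(M)}_{F_j}(x,h)\le C2^{j/2}\min\{1,(2^jh)^{M+1}\}B_j(x).$$

A given $k$ contributes to $B_j(x)$ only for $x$ in an interval of length $2h+2L2^{-j}$. Since $\mu$ is $h$-spread, $\int B_j^2d\mu\le C(h+2^{-j})2^{-2j\kappa}$. Considering $2^jh\le1$ and $2^jh>1$ in turn, we find

$$\big\|\theta^{(M)}_{F_j}(\cdot,h)\big\|_{L^2(\mu)}\le Ch^\kappa\min\big\{(2^jh)^{M+1-\kappa},(2^jh)^{1/2-\kappa}\big\}.$$

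The sum of the right side over $j$ consists of two geometric series and is at most $Ch^\kappa\le Ch^{a/2}$. As a function of $F$, the oscillation is a seminorm dominated by the supremum norm, and the wavelet series converges uniformly. Minkowski's inequality therefore completes the proof. □

**PROOF OF LEMMA 2.2.** Put $R=\tau^{4s/(2s+1)}$ and $\zeta=\bar p(s+\frac12)-1>0$. The choice of $j_1$ gives

$$2^{j_1}\tau^2\asymp\tau^{2-\bar p}2^{-j_1\zeta}\asymp R.$$

The levels $j\le j_1$ thus contribute at most $CR$. At level $j=j_1+i$, with $i\ge1$, we use

$$\min\{b_{j,k}^2,\tau_j^2\}\le Ci^2|b_{j,k}|^y\tau^{2-y},\qquad0<y\le2.$$

By (W3), $b_{j,k}=\beta_{j,k}$ with at most $L$ exceptions. Taking $y=\bar p$ and using (2.1), we bound the sum of the nonexceptional terms by $Ci^2\tau^{2-\bar p}2^{-j\zeta}\le CRi^22^{-i\zeta}$.

For the exceptional terms, note that $|\alpha_{J,m}|\le CN^{-1/2}$ by (W1), and that $\mathcal W_{j,k}$ is a unit vector with at most $L2^{J-j}$ nonzero entries. Hence $|b_{j,k}|\le C2^{-j/2}$. Taking $y=2/(2s+1)$ bounds their sum by $CRi^22^{-i/(2s+1)}$. Both bounds are summable in $i$. □

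**PROOF OF LEMMA 5.1.** The window $Q_x=\{y\in[0,1]^d:\|y-x\|_\infty\le h/2\}$ is a box with sides between $h/2$ and $h$. The space $\mathcal P$ is finite-dimensional and invariant under affine changes of each coordinate. Rescaling $Q_x$ to the unit cube therefore gives a constant $\Gamma=\Gamma(d,D)\ge1$ such that

$$|P(y)-P(y')|\le\frac\Gamma h\,\|y-y'\|_\infty\max_{Q_x}|P|\qquad(P\in\mathcal P;\ y,y'\in Q_x).\tag{A.1}$$

Divide $[0,1]^d$ into cubic cells of side $\Delta=1/\lceil4\Gamma/h\rceil$, so that $h/(5\Gamma)\le\Delta\le h/(4\Gamma)$. Let $\Omega$ be the event that every cell contains between $\frac12k_*n\Delta^d$ and $\frac32k^*n\Delta^d$ design points. A binomial variable $T$ satisfies the Chernoff bound

$$\Pr(|T-ET|\ge ET/2)\le2\exp(-ET/12)$$

[Janson, Łuczak and Ruciński (2000), Corollary 2.3]. There are $O(N)$ cells, and $n\Delta^d\asymp n/N\asymp\ln^2n$. Hence $\Pr(\Omega^c)\le CN\exp(-c\ln^2n)=O(1/n)$.

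Assume that $\Omega$ holds. A box $Q$ with sides at least $h$ meets at most $3^d\operatorname{vol}(Q)/\Delta^d$ cells. This proves (a).

For (b), let $P=\eta^TZ_x$, and choose a point of $Q_x$ at which $|P|$ is largest. Since $2\Delta\le h/2$, this point belongs to a cube of side $2\Delta$ contained in $Q_x$. That cube contains a whole cell, and (A.1) gives $|P|\ge\frac12\max_{Q_x}|P|$ on the cell. Consequently,

$$\eta^TV_x\eta=\sum_{i\in A_x}P(\mathbf X_i)^2\ge\frac{cn}N\max_{Q_x}P^2\ge\frac{cn}N(u^T\eta)^2.$$

The first inequality shows that $V_x$ is positive definite. Taking $\eta=V_x^{-1}u$ gives $u^TV_x^{-1}u\le N/(cn)$. □

**PROOF OF LEMMA 5.2.** We first check a version of Lemma 2 of Delyon and Juditsky (1996):

$$\big(\delta(b+z,\tau)-b\big)^2\le9\min\{b^2,\tau^2\}+9z^2I_{\{|z|>\tau/2\}}.\tag{A.2}$$

For either rule, the absolute error is at most $\tau+|z|$. This is at most $3|z|$ if $|z|>\tau/2$, and at most $3\min\{|b|,\tau\}$ if $|z|\le\tau/2\le|b|$. In the remaining case $|b+z|<\tau$, so the estimate is zero and the error is $|b|<\tau/2$. This proves (A.2).

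We may assume $H_0\ge1$. For $|y|\le1/(2H_0)$, Condition 3 gives

$$E\exp(ye_i)\le1+\frac{y^2}2\sum_{l\ge0}(|y|H_0)^l\le\exp(y^2).$$

Since $|a_i|\le\kappa$ and the errors are independent, $U=|z|/(2H_0\kappa)$ satisfies $E\exp(U)\le2\exp(1/4)$. As $U^2\le8\exp(U/2)$, it follows that

$$E\big[U^2I_{\{U>u_0\}}\big]\le8\exp(-u_0/2)\,E\exp(U)\le C\exp(-u_0/2).$$

Take $u_0=\tau/(4H_0\kappa)$ and use (A.2). The lemma follows with $c_0=1/(8H_0)$. □
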